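\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\toP}{\stackrel{P_0}{\longrightarrow}}

\title{Sharp Thresholds for Uniform Posterior Consistency\\ with Implicit Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit generative prior draws the $D$ weights of a neural network as $G(z)$, where $z$ is an $r$-dimensional Gaussian vector. Because $G$ is fitted to the data, a guarantee for the variational posterior should hold for all admissible $G$ at once. \citet{LW} stated such a guarantee for binary classification when $D\asymp n^u$ with $u<1$. We determine the range in which it holds. Let $r\asymp n^a$, let $p$ be the input dimension, and let $G$ range over all $n^\lambda$-Lipschitz maps that reach an approximation of the truth. For logistic networks, the variational posteriors contract uniformly at the squared Hellinger rate $n^{-\delta}$ whenever $\delta<\delta^*$, where
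\[
\delta^*=\begin{cases}1-\max\{a,\min(u,p\lambda)\}&\text{for one hidden layer},\\ 1-\max\{a,u\}&\text{for two or more}.\end{cases}
\]
Uniform contraction fails for $\delta>\delta^*$. We prove this for one hidden layer and every $p$, for two when $p\ge5$, and for three or more when $p\ge2$. Thus a Jacobian bound gives uniform consistency for shallow networks of any polynomial width, but not for deep networks with $u>1$. We also obtain an oracle inequality for a jointly estimated generator, and faster classification rates.

\medskip
{\it Key words}: Bayesian neural networks; data-dependent prior; empirical Bayes; overparameterization; variational inference
\end{abstract}

\section{Introduction}

A Bayesian neural network needs a prior on a weight vector whose dimension often exceeds the sample size. One way to obtain such a prior is to pass a low-dimensional Gaussian vector through a second network, the generator \citep{Pradier}. In the neural adaptive empirical Bayes (NA-EB) method of \citet{LW}, the generator and a Gaussian approximation to the latent posterior are trained together by maximizing the evidence lower bound (ELBO). The data then shape the prior as well as the posterior, and the prior itself may overfit.

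The main theorems of \citet{LW} address this danger. They state that the variational posterior contracts at the squared Hellinger rate $n^{-\delta}$, uniformly over generators with a controlled Jacobian, if the network has $D\asymp n^u$ weights and $\delta<1-u$. Three questions remain. First, their argument treats one nonrandom generator at a time, so it does not control the supremum over generators or the estimated generator. Second, the condition $u<1$ excludes networks like their motivating example, which has about $1.3$ million weights for $60{,}000$ images. Third, they do not show which of the restrictions are necessary.

For a prior that is fixed in advance, the theory is well developed. General rates for variational posteriors are due to \citet{ZGa} and \citet{AR}. Neural networks are treated by \citet{BLM} and \citet{BM}, and adaptive near-minimax rates are obtained by \citet{OL} and \citet{CE}. For estimated priors, \citet{Donnet} and \citet{RS} cover the hyperparameter set, and \citet{ZGb} treat countable families and priors that decompose over low-dimensional subspaces. Recently, \citet{Ohn} analyzed variational empirical Bayes for generalized posteriors under a R\'enyi-type entropy condition on the family of priors. These tools are not suited to the present problem. The Lipschitz generators form an infinite-dimensional class, and two arbitrarily close generators can give mutually singular priors.

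Our analysis does not cover the generators at all. A Lipschitz generator can move the weights far only if the latent distribution moves far, and the ELBO charges for that movement. Uniform consistency then depends on how large a Euclidean weight norm the network needs in order to fit noise. We bound this norm from both sides, and the answer depends on the depth. The contributions are the following.
\begin{itemize}
\item We prove a finite-sample bound that holds on one event for all Lipschitz generators that reach an approximation of the truth (Theorem \ref{thm:upper}). For one hidden layer and an analytic activation, the price of uniformity is $\min(D,L^p)/n$ up to logarithms, where $L$ is the Lipschitz constant.
\item We prove matching lower bounds and so identify the critical exponent $\delta^*$ (Theorem \ref{thm:exact}). The restriction $\delta<1-u$ is unnecessary for shallow networks. For deep networks it cannot be improved, even with a one-dimensional latent variable and $L=1$.
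\item We deduce an oracle inequality for NA-EB with a penalty on the generator (Theorem \ref{thm:learn}). We also improve the excess classification risk of \citet{LW} from $\epsilon_n^{2/3}$ to $\epsilon_n$, where $\epsilon_n$ is the Hellinger rate (Corollary \ref{cor:class}).
\end{itemize}

Sections \ref{sec:prior} and \ref{sec:proc} define the prior and the variational procedure. Section \ref{sec:theory} states the results and Section \ref{sec:concl} lists what remains open. The Appendix contains the assumptions and all proofs.

\section{Implicit Generative Prior}\label{sec:prior}

We observe $n\ge3$ independent pairs $(x_i,y_i)$ with joint law $P_0$. Each $x_i$ has distribution $P_x$ on $[0,1]^p$, and $y_i\in\{0,1\}$ has conditional mean $\sigma(f_0(x_i))$. Here $\sigma(t)=1/(1+e^{-t})$, and $f_0$ is bounded and measurable. For a bounded measurable $f$, put $\ell_f(y,x)=\exp\{yf(x)-\log(1+e^{f(x)})\}$, and write $\ell_0=\ell_{f_0}$. The squared Hellinger distance and the log-likelihood ratio are
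\[
h^2(f)=1-\int\sum_{y}\sqrt{\ell_0\ell_f}\,dP_x,\qquad
Z_n(f)=\sum_{i=1}^n\log\frac{\ell_f(y_i,x_i)}{\ell_0(y_i,x_i)}.
\]

The model is a fully connected network $f_w$ with $H$ hidden layers of width $N$, activation $\varphi$, and an affine output. The vector $w\in\R^D$ collects all weights and biases. We keep $p$ and $H$ fixed, so $D\asymp N$ if $H=1$ and $D\asymp N^2$ if $H\ge2$. Write $\cU_\varepsilon=\{w:h(f_w)<\varepsilon\}$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the supremum over $[0,1]^p$.

A generator $G:\R^r\to\R^D$ defines the push-forward prior $G\#\pi_0$, where $\pi_0=\mathcal N(0,I_r)$. A latent prior with other means and with standard deviations $\zeta_j$ reduces to this one by an affine change of variables. That change multiplies the Lipschitz constant of $G$ by at most $\max_j\zeta_j$, and it preserves the variational family and the ELBO below.

For $L\ge1$ and $K\ge0$, let $\cG(L,K)$ consist of all $L$-Lipschitz generators for which some $s\in\R^r$ satisfies
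\begin{equation}\label{eq:class}
\|s\|^2+\frac{\|G(s)\|^2}{L^2}+n\|f_{G(s)}-f_0\|_\infty^2\le K.
\end{equation}
Both $s$ and $G(s)$ may vary with $G$. Nothing else is assumed about the form of $G$.

\section{The Variational Procedure}\label{sec:proc}

Up to a term that depends only on the data, the ELBO of a latent distribution $q$ is
\[
\cL(q,G)=\int Z_n(f_{G(z)})\,dq(z)-\KL(q\|\pi_0).
\]
Let $\cQ$ be the family of Gaussian distributions on $\R^r$ with diagonal covariance. For each Lipschitz $G$, let $q_G$ be any distribution such that
\begin{equation}\label{eq:sol}
\cL(q_G,G)\ge\sup_{q\in\cQ}\cL(q,G)-1,
\end{equation}
and put $\pi_G^*=G\#q_G$. The mean-field maximizer satisfies \eqref{eq:sol}, and so does the exact latent posterior. Our upper and lower bounds hold for every choice of $q_G$, so they cover the true posterior too.

The price of letting $G$ depend on the data will be measured by a function $\Gamma$. For $L\ge1$, put $\Lambda_L=\log(nDL)$ and
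\begin{equation}\label{eq:Gamma}
\Gamma(L)=\begin{cases}
\min\{D\Lambda_L,\;L^p\Lambda_L^{1+3p/2}\}&\text{under Assumption \ref{as:an}},\\
D\Lambda_L&\text{otherwise}.
\end{cases}
\end{equation}
Assumption \ref{as:an} of the Appendix asks for one hidden layer and an analytic activation, such as the logistic, tanh or softplus function.

We also study a penalized form of NA-EB. Put $\|G\|_{\pi_0}^2=\int\|G\|^2d\pi_0$ and $\rho(G)=\max\{1,\mathrm{Lip}(G),\|G\|_{\pi_0}\}$. Let $\cG$ be any class of Lipschitz generators that contains the maps
\begin{equation}\label{eq:ramp}
z\mapsto\min\{1,\max(z_1,0)/T\}\,w,\qquad w\in\R^D,\quad T>0.
\end{equation}
Any ReLU architecture with at least two units in each hidden layer is such a class. For a constant $\omega>0$, let $(\hat q,\hat G)$ maximize
\begin{equation}\label{eq:pen}
\cL(q,G)-\omega\,\Gamma(\rho(G))
\end{equation}
over $\cQ\times\cG$ to within $1$, and put $\hat\pi=\hat G\#\hat q$. This procedure uses no knowledge of $f_0$.

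\section{Theoretical Analysis}\label{sec:theory}

The positive constants $c$ and $C$ may change from line to line. Unless we say otherwise, they depend only on $p$, $H$ and $\varphi$. When we say that a bound on a supremum holds with some probability, we mean that it holds on a measurable event of that probability.

\subsection{Consistency of variational posterior}

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{as:lip} of the Appendix holds. Let $r$ and $D$ be arbitrary, and let $L\ge1$ and $K,t\ge0$.
\begin{itemize}
\item[1.] With probability at least $1-2e^{-t}$,
\[
\sup_{G\in\cG(L,K)}\int h^2(f_w)\,d\pi_G^*(w)\le C\,\frac{K+r\Lambda_L+\Gamma(L)+t}{n}.
\]
\item[2.] For a single nonrandom $G\in\cG(L,K)$, the same bound holds without the term $\Gamma(L)$.
\end{itemize}
\end{theorem}

Part 1 applies to a member of $\cG(L,K)$ selected from the data by any rule. Part 2 is in line with the fixed-prior theory of \citet{ZGa}. We include it to show that $\Gamma(L)$ is due to the selection alone. Our main result says that both $r$ and $\Gamma(L)$ enter with the correct power of $n$.

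\begin{theorem}\label{thm:exact}
Suppose that Assumption \ref{as:lip} holds. Let $r_n\asymp n^a$, $D_n\asymp n^u$ and $1\le L_n\asymp n^\lambda$, where $a,\lambda\ge0$ and $u>0$. Let $\epsilon_n^2=n^{-\delta}$ with $0\le\delta<1$, let $K_n=o(n\epsilon_n^2)$, and write $\cG_n=\cG(L_n,K_n)$. Define
\[
\delta^*=1-\max(a,v),\qquad
v=\begin{cases}\min(u,p\lambda)&\text{under Assumption \ref{as:an}},\\ u&\text{otherwise}.\end{cases}
\]
\begin{itemize}
\item[1.] If $\delta<\delta^*$, then for every $\varepsilon>0$,
\[
\sup_{G\in\cG_n}\pi_G^*(\cU_{\varepsilon\epsilon_n}^c)\toP0.
\]
\item[2.] Suppose that $\delta>\delta^*$ and Assumption \ref{as:low} holds. If $H=1$, or $H=2$ and $p\ge5$, or $H\ge3$ and $p\ge2$, then for some $\varepsilon>0$,
\[
\sup_{G\in\cG_n}\pi_G^*(\cU_{\varepsilon\epsilon_n}^c)\toP1.
\]
This remains true if the supremum is restricted to $C^\infty$ generators whose Jacobian has Frobenius norm at most $L_n$ everywhere.
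\end{itemize}
\end{theorem}

Assumption \ref{as:low} takes the logistic activation, uniform covariates, and a truth that is itself a network of fixed size. The failure in part 2 is therefore not caused by approximation error. For $p\ge5$, the theorem gives the critical exponent of logistic networks at every depth.

Part 1 contains Theorem 4.2 of \citet{LW}. After standardization, their assumptions give $L_n=O(n^{3/2})$ and $K_n=o(n\epsilon_n^2)$, and their condition $a\le u$ gives $\delta^*\ge1-u$. Here we read their order conditions as uniform over the class, and their Jacobian bound as global. They state that bound on a large cube, but the proof of their Proposition 3 also uses a Lipschitz bound outside it. Some condition there is necessary, since otherwise the ELBO can equal $-\infty$ on all of $\cQ$. The case $\delta=0$ gives their Theorem 4.1, granted the point $s$ that its proof uses.

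Several of their conditions are no longer needed. We impose nothing on second derivatives. The squared Jacobian norm need not be $o(n\epsilon_n^2/D_n)$, since any polynomial bound suffices in their range of $\delta$. The approximation error need only be $o(\epsilon_n)$ instead of $o(\epsilon_n^2)$. Above all, $u$ may be arbitrarily large when there is one hidden layer, which is the case treated in their proofs.

For example, take $p=2$, $r_n\asymp n^{1/4}$ and $L_n=n^{1/8}$. With one hidden layer, $\delta^*=3/4$ for every $u\ge1/4$. With three hidden layers, even uniform consistency fails as soon as $u>1$.

\subsection{The estimated generator}

The class $\cG(L,K)$ depends on $f_0$. The penalty in \eqref{eq:pen} removes the need to know it.

\begin{theorem}\label{thm:learn}
Suppose that Assumption \ref{as:lip} holds. There is $\omega_0=\omega_0(p,H,\varphi)$ such that the following hold for each $\omega\ge\omega_0$ and every $r\ge1$, with $C$ depending also on $\omega$.
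\begin{itemize}
\item[1.] For $t\ge0$, with probability at least $1-2e^{-t}$,
\[
\int h^2(f_w)\,d\hat\pi(w)\le C\inf_{w\in\R^D,\;L\ge1}\left\{\|f_w-f_0\|_\infty^2+\frac{\|w\|^2/L^2+\Gamma(L)+t}{n}\right\}.
\]
\item[2.] Let $H=1$, $\varphi=\sigma$ and $n\le N\le n^u$. If $f_0$ belongs to the H\"older space $C^\beta([0,1]^p)$ for some $\beta>0$, then for large $n$, with probability at least $1-2/n$,
\[
\int h^2(f_w)\,d\hat\pi(w)\le C\,n^{-2\beta/(2\beta+p)}(\log n)^{2+3p/2}.
\]
Here $C$ depends also on $u$, $\beta$ and $\|f_0\|_{C^\beta}$.
\end{itemize}
\end{theorem}

For uniform covariates, the power of $n$ in part 2 is the minimax one \citep{Stone,Yang}. Other variational methods attain it too \citep{OL,CE}. The point here is that it survives the estimation of a generator with arbitrarily many hyperparameters.

\subsection{Classification accuracy}

Let $\hat C_G(x)=1$ if $\int\sigma(f_w(x))\,d\pi_G^*(w)\ge1/2$, and $\hat C_G(x)=0$ otherwise. Let $\mathcal R$ denote the misclassification probability and $\mathcal R^*$ its minimum over all classifiers. The margin condition with exponent $\gamma\ge0$ states that $P_x(0<|\sigma(f_0)-1/2|\le\tau)\le C_0\tau^\gamma$ for all $\tau>0$. It always holds with $\gamma=0$.

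\begin{corollary}\label{cor:class}
Under the conditions of part 1 of Theorem \ref{thm:exact} and the margin condition,
\[
\sup_{G\in\cG_n}\epsilon_n^{-\kappa}\{\mathcal R(\hat C_G)-\mathcal R^*\}\toP0,\qquad\kappa=\frac{2(1+\gamma)}{2+\gamma}\ge1.
\]
\end{corollary}

\citet{LW} obtain $\kappa=2/3$ for the variational posterior and $\kappa=1$ for the true posterior. The corollary removes this difference.

\section{Conclusion}\label{sec:concl}

A Jacobian bound on the generator has different effects at different depths. With one hidden layer, it limits the noise that the prior can fit to about $L^p$ degrees of freedom, whatever the width. In the deep cases of Theorem \ref{thm:exact}, a $1$-Lipschitz generator can already use nearly all $D$ weights to fit noise.

We have not determined the logarithmic factors or the behavior at $\delta=\delta^*$. For $H=2$ with $p\le4$, for $H\ge3$ with $p=1$, and for activations other than the logistic one, we do not claim that $\delta^*$ is sharp. The results concern near-maximizers of the ELBO. They do not show that gradient ascent finds these maximizers, or that credible sets have correct coverage.

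\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Assumptions for Theoretical Analysis}

\begin{assumption}\label{as:lip}
The activation $\varphi$ is $1$-Lipschitz and $|\varphi(0)|\le1$.
\end{assumption}

\begin{assumption}\label{as:an}
We have $H=1$, so that $f_w(x)=\alpha_0+\sum_{j=1}^N\alpha_j\varphi(\theta_j^\top x+b_j)$. The activation extends holomorphically, with bounded derivative, to a strip $|\mathrm{Im}\,t|<\varsigma$ for some $\varsigma>0$.
\end{assumption}

\begin{assumption}\label{as:low}
The activation is $\sigma$ and $P_x$ is uniform. The truth is $f_0=f_\Upsilon$, where $\Upsilon$ is the weight vector of a fixed network with $H$ hidden layers, padded with zeros to width $N$. Moreover $K_n\ge\|\Upsilon\|^2$.
\end{assumption}

When $H=1$, Assumption \ref{as:low} implies Assumption \ref{as:an}. It allows $f_0=0$ and $K_n=0$.

\section{Overview of the Proof}

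\begin{itemize}
\item[1.] A shallow network of norm $R$ has at most $R^2/M^2$ units with slope above $M$. The other units add up to nearly a polynomial of degree about $M$. This bounds the entropy (Lemma \ref{lem:ent}).
\item[2.] A union bound controls the likelihood of every network by $\|w\|^2/L^2$ and $\Gamma(L)$. A transport inequality absorbs the first term into the KL part of the ELBO, for all generators together (Proposition \ref{prop:master}).
\item[3.] For the lower bound, we realize every sign pattern on $k\asymp n\epsilon_n^2$ boxes by a network of squared norm $o(kL_n^2)$ (Proposition \ref{prop:shatter}).
\item[4.] A generator can reach the network that matches the signs of the noise at a KL cost of $o(k)$, while the log-likelihood gains a multiple of $k$. The posterior therefore moves there.
\end{itemize}

We use two elementary facts throughout. The first is $|\log\ell_f-\log\ell_g|\le\|f-g\|_\infty$. The second is the comparison of total variation with Hellinger distance,
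\begin{equation}\label{eq:tv}
\int\{\sigma(f)-\sigma(f_0)\}^2\,dP_x\le2h^2(f).
\end{equation}

\section{Theoretical Properties of Variational Posterior}

\subsection{Proof of Theorem \ref{thm:upper}}

Since $h^2\le1$, we may assume $K\le n$ and $r\le n$. Take $G\in\cG(L,K)$ and $s$ as in \eqref{eq:class}, so that $\|G(s)\|\le L\sqrt n$. Let $q=\mathcal N(s,\tau^2I_r)$ with $\tau=(nDL)^{-(H+2)}$. Then $\KL(q\|\pi_0)\le K/2+r\log(1/\tau)$. By Lemma \ref{lem:lip}, with $\zeta\sim\pi_0$,
\begin{align*}
\int\|f_{G(z)}-f_{G(s)}\|_\infty\,dq
&\le C\sqrt D\,E\big\{(L\sqrt n+L\|\zeta\|)^HL\tau\|\zeta\|\big\}\\
&\le C\sqrt D\,(L\sqrt n)^{H+1}\tau\le C/n.
\end{align*}
Hence \eqref{eq:sol} gives, for every data set,
\begin{equation}\label{eq:comp}
-\cL(q_G,G)\le-Z_n(f_{G(s)})+K+Cr\Lambda_L.
\end{equation}
In particular, $\KL(q_G\|\pi_0)$ is finite.

\textit{Proof of part 1.} Work on the event of Proposition \ref{prop:master}. By \eqref{eq:lowZ} and \eqref{eq:class},
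\[
-Z_n(f_{G(s)})\le K+C\Gamma(L)+t.
\]
Also $\|G\|_{\pi_0}^2\le2\|G(s)\|^2+2L^2(\|s\|^2+r)\le2L^2(K+r)$. Substituting these two bounds and \eqref{eq:comp} into \eqref{eq:master} gives the stated inequality for $G$. The event does not depend on $G$, so we may take the supremum.

\textit{Proof of part 2.} Apply Lemma \ref{lem:dev} to $\mathcal F_j=\{f_{G(z)}:\|z\|\le R\}$, where $R=2^j$. On this latent ball, $\|G(z)\|\le3L\sqrt n\,R$. Lemma \ref{lem:lip}, a covering of the ball, and \eqref{eq:log} give
\[
\Delta_j\le Cr\log(nDLR)\le R^2/64+Cr\Lambda_L.
\]
The smallest such ball that contains a given $z$ has $R^2\le1+4\|z\|^2$. Thus, with probability at least $1-2e^{-t}$, we have $-Z_n(f_{G(s)})\le K+Cr\Lambda_L+t$ and, for all $z$,
\[
Z_n(f_{G(z)})+2nh^2(f_{G(z)})\le\|z\|^2/8+Cr\Lambda_L+2t.
\]
Inequality \eqref{eq:transport} for the identity map gives $\int\|z\|^2dq_G\le2r+4\KL(q_G\|\pi_0)$. Integrating the last display therefore yields $2n\int h^2d\pi_G^*\le-\cL(q_G,G)+Cr\Lambda_L+2t$. Now apply \eqref{eq:comp}. \qed

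\subsection{Proof of Theorem \ref{thm:exact}}

\textit{Proof of part 1.} The quantity $r_n\Lambda_{L_n}+\Gamma(L_n)$ is at most of order $n^{\max(a,v)}$ times a power of $\log n$, which is $o(n\epsilon_n^2)$. Theorem \ref{thm:upper} with $t=\log n$ gives
\begin{equation}\label{eq:little}
\sup_{G\in\cG_n}\int h^2(f_w)\,d\pi_G^*(w)=o_{P_0}(\epsilon_n^2).
\end{equation}
Markov's inequality proves the claim.

\textit{Proof of part 2.} Constants may now depend on $f_0$ and on the sequences in the theorem. Put $e_i=y_i-\sigma(f_0(x_i))$. Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\le2$. Since $\delta>\delta^*$, either $1-\delta<a$ or $1-\delta<v$. Both generators below are $C^\infty$ and have a Jacobian of rank at most one, whose Frobenius and operator norms therefore agree.

\smallskip
\textbf{Case 1: $1-\delta<a$.} An unused unit of the last hidden layer has the constant value $1/2$. Let $w^\circ$ be the coordinate vector of its output weight, and set
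\[
G(z)=\Upsilon+2\epsilon_n\chi(4\|z\|^2/r_n)\,w^\circ.
\]
Then $G(0)=\Upsilon$ and $\mathrm{Lip}(G)\le16\epsilon_n/\sqrt{r_n}$, so $G\in\cG_n$ for large $n$. The function $f_{G(z)}-f_0$ is a constant in $[0,\epsilon_n]$. By Taylor's theorem,
\[
\sup_z|Z_n(f_{G(z)})|\le W_n:=\epsilon_n\Big|\sum_ie_i\Big|+n\epsilon_n^2/8=o_{P_0}(r_n).
\]
Comparing $q_G$ with $\pi_0$ in \eqref{eq:sol} gives $\KL(q_G\|\pi_0)\le2W_n+1$. The ball $B=\{\|z\|^2\le r_n/4\}$ has $\pi_0(B)\le(e^{3/4}/4)^{r_n/2}\le e^{-r_n/4}$ by the Chernoff bound. The data processing inequality gives
\[
q_G(B)\le\frac{\KL(q_G\|\pi_0)+\log2}{\log\{1/\pi_0(B)\}}\toP0.
\]
Outside $B$ we have $f_{G(z)}=f_0+\epsilon_n$, so $h(f_{G(z)})\ge c\epsilon_n$ by \eqref{eq:tv}.

\smallskip
\textbf{Case 2: $1-\delta<v$.} Take $k$, the cores $Q_l$, the networks $g_\xi$ and the bound $R_n$ from Proposition \ref{prop:shatter}.

\textit{Step (a): choosing the signs.} Let $S_l=\sum_ie_i1\{x_i\in Q_l\}$, and let $\xi_l\in\{-1,1\}$ satisfy $\xi_lS_l=|S_l|$. Since $Q_l$ has volume $2^{-p}/k$ and $k\le n$, we have $ES_l^2\ge cn/k$ and $ES_l^4\le4(n/k)^2$. H\"older's inequality gives
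\[
E|S_l|\ge(ES_l^2)^{3/2}/(ES_l^4)^{1/2}\ge c\sqrt{n/k}.
\]
Changing one observation changes $\sum_l|S_l|$ by at most $2$. By the Efron--Stein inequality, this sum has variance at most $2n$.

Write $g=g_\xi$ and $S=\sum_ie_ig(x_i)$. The observations in the cores contribute at least $\sum_l|S_l|-1$ to $S$. Conditionally on all covariates and on the labels in the cores, $g$ is fixed. The other observations then contribute a centered sum with variance at most $64n$. Since $k\to\infty$, there is $c_1\in(0,1]$ such that
\begin{equation}\label{eq:S}
S\ge c_1\sqrt{nk}
\end{equation}
with probability tending to one. We work on this event.

Let $\Phi(t)=Z_n(f_0+tg)$ and $t_0=c_1\sqrt{k/n}/128$. We have $\Phi(0)=0$, $\Phi'(0)=S$, and $-64n\le\Phi''\le0$, because $|g|\le16$. Hence \eqref{eq:S} implies
\begin{equation}\label{eq:Phi}
S/2\le\Phi'\le S\ \text{ on }[0,t_0],\qquad t_0S\ge ck.
\end{equation}

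\textit{Step (b): the generator.} Place $g$ on units that $\Upsilon$ does not use. Split its weight vector into the hidden parameters $w^{\rm in}$ and the output weights $w^{\rm out}$. Let $T=\max(2R_n/L_n,k^{1/4})$, so that $T\to\infty$ and $T^2=o(k)$. Define
\[
G(z)=\Upsilon+\chi(z_1/T)\,w^{\rm in}+t(z)\,w^{\rm out},\qquad t(z)=t_0\,\chi(z_1/T-1).
\]
The two coefficients vary on disjoint intervals of $z_1$, so $\mathrm{Lip}(G)\le2R_n/T\le L_n$. As $G(0)=\Upsilon$, we have $G\in\cG_n$. The new output weights vanish until the hidden parameters are in place. Therefore $f_{G(z)}=f_0+t(z)g$ for every $z$.

\textit{Step (c): the posterior.} Let $q_1\in\cQ$ be $\pi_0$ shifted by $3T$ in the first coordinate. Then $q_1\{t(z)=t_0\}\ge1-e^{-T^2/2}$. By \eqref{eq:Phi},
\begin{align*}
\cL(q_1,G)&\ge\Phi(t_0)-t_0Se^{-T^2/2}-9T^2/2,\\
\cL(q_G,G)&\le\Phi(t_0)-\tfrac14t_0S\,q_G\{t(z)\le t_0/2\}.
\end{align*}
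Together with \eqref{eq:sol}, these give
\[
q_G\{t(z)\le t_0/2\}\le4e^{-T^2/2}+\frac{18T^2+4}{ck}\longrightarrow0.
\]
If $t_0/2\le t\le t_0$, then $t_0/4\le|tg|\le1$ on the cores, whose total volume is $2^{-p}$. By \eqref{eq:tv}, $h(f_0+tg)\ge ct_0$. Since $t_0\asymp\epsilon_n$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:learn}}

\textit{Proof of part 1.} Work on the event of Proposition \ref{prop:master}. Let $\omega_0$ be the constant in \eqref{eq:master} plus $1/4$. Apply \eqref{eq:master} with $L=\rho(\hat G)$, and use the near-optimality of $(\hat q,\hat G)$. For every $(q,G)\in\cQ\times\cG$, this gives
\begin{equation}\label{eq:basic}
2n\int h^2\,d\hat\pi\le-\cL(q,G)+\omega\Gamma(\rho(G))+2t+1.
\end{equation}

Fix $w$ and $L\ge1$. We may assume $\|w\|\le L\sqrt n$, since otherwise the bound is trivial. Let $G$ be the map \eqref{eq:ramp} with $T=1+\|w\|/L$. It is $L$-Lipschitz and $\|G(z)\|\le L|z_1|$, so $\rho(G)\le L$. Let $q$ be $\pi_0$ shifted by $T+\{2(H+3)\Lambda_L\}^{1/2}$ in the first coordinate. Then
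\[
\KL(q\|\pi_0)\le C(\|w\|^2/L^2+\Lambda_L),\qquad q\{G(z)\ne w\}\le(nDL)^{-(H+3)}.
\]
By Lemma \ref{lem:lip}, $|Z_n(f_{G(z)})-Z_n(f_w)|\le Cn\sqrt D(L\sqrt n)^{H+1}$ for all $z$. Therefore
\[
-\cL(q,G)\le-Z_n(f_w)+C(\|w\|^2/L^2+\Lambda_L).
\]
Combine this with \eqref{eq:lowZ} and \eqref{eq:basic}, noting that $\Gamma$ is nondecreasing and $\Gamma(L)\ge\Lambda_L$.

\textit{Proof of part 2.} Extend $f_0$ to a function of period $2$ in each variable with comparable $C^\beta$ norm. Let $m=\lceil n^{1/(2\beta+p)}\rceil$. By \eqref{eq:jackson} and Lemma \ref{lem:dict}, there is a network with at most $C(m\log n)^p$ units such that
\[
\|f_w-f_0\|_\infty\le Cm^{-\beta},\qquad\|w\|^2\le C(m\log n)^{p+2}.
\]
For large $n$, it fits within width $N$. Apply part 1 with this $w$, $L=m$ and $t=\log n$. \qed

\subsection{Proof of Corollary \ref{cor:class}}

We use the comparison argument of \citet{AT}. Let $\hat p=\int\sigma(f_w)\,d\pi_G^*$, $p_0=\sigma(f_0)$ and $V=\int(\hat p-p_0)^2dP_x$. By Jensen's inequality and \eqref{eq:tv}, $V\le2\int h^2d\pi_G^*$. The excess risk is the integral of $2|p_0-1/2|$ over the set where $\hat C_G$ differs from the Bayes classifier. On that set, $|p_0-1/2|\le|\hat p-p_0|$. Splitting it at $|p_0-1/2|=\tau$ bounds the excess risk by $2C_0\tau^{1+\gamma}+2V/\tau$. Optimizing over $\tau$ gives at most $(2C_0+2)V^{\kappa/2}$, and \eqref{eq:little} finishes the proof. \qed

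\section{Lemmas}

\begin{lemma}\label{lem:lip}
Under Assumption \ref{as:lip}, if $R\ge1$ and $\|w\|,\|w'\|\le R$, then
\[
\|f_w-f_{w'}\|_\infty\le C\sqrt D\,R^H\|w-w'\|.
\]
\end{lemma}

\begin{proof}
Let $o_l$ and $o_l'$ be the outputs of layer $l$ under $w$ and $w'$, with $o_0=o_0'=x$. We have $\|o_l\|\le\sqrt N+R(1+\|o_{l-1}\|)$, so $1+\|o_l\|\le C\sqrt DR^l$. Moreover,
\[
\|o_l-o_l'\|\le R\|o_{l-1}-o_{l-1}'\|+(1+\|o_{l-1}\|)\|w-w'\|.
\]
Iterate this up to the output layer $l=H+1$.
\end{proof}

The next lemma is a case of Bernstein's theorem. Analyticity has recently been used for related approximation and compression results by \citet{Attali} and \citet{WWZ}.

\begin{lemma}\label{lem:poly}
Let $\varphi$ be as in Assumption \ref{as:an}. Let $M\ge1$, $\|\theta\|\le M$ and $b\in\R$. For every integer $m\ge0$, some polynomial of degree at most $m$ is within $CM^2e^{-cm/M}$ of $\varphi(\theta^\top x+b)$ on $[0,1]^p$.
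\end{lemma}

\begin{proof}
Suppose that $F$ is holomorphic and bounded by $F_0$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\varrho$. Then $F$ is within $2F_0\varrho^{-m}/(\varrho-1)$ of a polynomial of degree at most $m$ on $[-1,1]$ \citep[Theorem 8.2]{Tref}. For $F(t)=\varphi(\sqrt pMt+b)-\varphi(b)$, we may take $\varrho=1+c/M$ and $F_0=CM$. Substitute $t=\theta^\top x/(\sqrt pM)$.
\end{proof}

The \emph{entropy} of a function class will mean the logarithm of its covering number in $\|\cdot\|_\infty$ at radius $1/n$. Recall that a ball of radius $R$ in a $d$-dimensional normed space is covered by $(1+2R/\tau)^d$ balls of radius $\tau$ centered in it. We also use
\begin{equation}\label{eq:log}
A\log y\le y^2/64+(A/2)\log(32A),\qquad A,y>0,
\end{equation}
which follows from $\log t\le t$ at $t=y^2/(32A)$.

\begin{lemma}\label{lem:ent}
Under Assumption \ref{as:lip}, the entropy $\cH(R)$ of $\{f_w:\|w\|\le R\}$ satisfies
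\[
\cH(R)+\log(2R)\le\frac{R^2}{64L^2}+C\Gamma(L)\qquad\text{for all }R,L\ge1.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lip}, the left side is at most $CD\Lambda_R=CD\Lambda_L+CD\log(R/L)$. By \eqref{eq:log}, the claim holds with $D\Lambda_L$ in place of $\Gamma(L)$.

Now suppose that Assumption \ref{as:an} holds. We show that, for some $C_1\ge1$,
\begin{equation}\label{eq:split}
\cH(R)+\log(2R)\le C_1\{R^2/M^2+(M\Lambda_R)^p\}\Lambda_R\qquad\text{for all }M\ge1.
\end{equation}
It is enough to treat $M\le R$, since the case $M>R$ follows from $M=R$ after doubling $C_1$.

At most $R^2/M^2$ units have $\|\theta_j\|>M$. After reordering and padding with zeros, they form a network of width $\min(N,\lfloor R^2/M^2\rfloor)$ and norm at most $R$. By Lemma \ref{lem:lip}, these networks have a $1/(3n)$-cover of log-cardinality at most $C(R^2/M^2)\Lambda_R$.

The other units have $\sum|\alpha_j|\le\sqrt DR$. By Lemma \ref{lem:poly}, their sum together with $\alpha_0$ is within $1/(3n)$ of a polynomial of degree $m=\lceil CM\Lambda_R\rceil$. That polynomial has supremum norm at most $C\sqrt DR^2$, by Lemma \ref{lem:lip} with $w'=0$. Such polynomials have a $1/(3n)$-cover of log-cardinality at most $C(m+1)^p\Lambda_R$. This proves \eqref{eq:split}.

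Take $M^2=128C_1L^2\Lambda_R$ and put $\nu=1+3p/2$. The right side of \eqref{eq:split} is then at most $R^2/(128L^2)+C_2L^p\Lambda_R^\nu$. If $R\le L^{p+1}$, then $\Lambda_R\le(p+1)\Lambda_L$, which suffices. Otherwise $y=R/L$ exceeds $L^p$, and
\[
C_2L^p\Lambda_R^\nu\le2^\nu C_2\{L^p\Lambda_L^\nu+y(\log y)^\nu\}\le CL^p\Lambda_L^\nu+y^2/128.\qedhere
\]
\end{proof}

The next lemma uses the code-length argument of \citet{BC}.

\begin{lemma}\label{lem:dev}
Let $\mathcal F_0,\mathcal F_1,\ldots$ be nonrandom classes of bounded measurable functions with finite entropies $\cH_j$. Put $\Delta_j=\cH_j+(j+1)\log2$. With probability at least $1-2e^{-t}$, for all $j$ and all $f\in\mathcal F_j$,
\[
Z_n(f)+2nh^2(f)\le2\Delta_j+2t+2,\qquad-Z_n(f)\le\tfrac n2\|f-f_0\|_\infty^2+\Delta_j+t+2.
\]
\end{lemma}

\begin{proof}
For a fixed $g$, we have $Ee^{Z_n(g)/2}=\{1-h^2(g)\}^n\le e^{-nh^2(g)}$. The function $\Psi(y)=\log(1+e^y)$ has $\Psi''\le1/4$, so
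\[
E(\ell_0/\ell_g\mid x)=\exp\{\Psi(g)+\Psi(2f_0-g)-2\Psi(f_0)\}\le\exp\{(g-f_0)^2/4\}.
\]
Hence $Ee^{-Z_n(g)}\le\exp(n\|g-f_0\|_\infty^2/4)$. Take a minimal cover of each $\mathcal F_j$, and note that $\sum_je^{\cH_j-\Delta_j}=1$. By Markov's inequality and a union bound, with probability at least $1-2e^{-t}$, every center $g$ of the $j$th cover satisfies
\[
Z_n(g)/2+nh^2(g)\le\Delta_j+t,\qquad-Z_n(g)\le\tfrac n4\|g-f_0\|_\infty^2+\Delta_j+t.
\]
If $\|f-g\|_\infty\le1/n$, then $|Z_n(f)-Z_n(g)|\le1$ and $h^2(f)\le h^2(g)+1/(2n)$. Also $\|g-f_0\|_\infty^2\le2\|f-f_0\|_\infty^2+2/n^2$. The lemma follows.
\end{proof}

We now turn to approximation. Trigonometric polynomials have period $2$ in each variable, and their degree is the largest degree in any one variable. Jackson's theorem states that for a periodic $f\in C^\beta(\R^d)$, there is a trigonometric polynomial $F$ of degree at most $m$ with
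\begin{equation}\label{eq:jackson}
\sup_{\R^d}|f-F|\le C_{\beta,d}\|f\|_{C^\beta}\,m^{-\beta}.
\end{equation}

Approximation by shallow sigmoidal networks has a long history; see \citet{MM} and, for recent results, \citet{FW}. We need one set of hidden units that serves all targets, together with a bound on the Euclidean norm of the weights. The Fourier representation below follows \citet{MM}. The units are selected as a volumetric spanner \citep{HKM}, by the determinant argument of \citet{BMV}.

\begin{lemma}\label{lem:dict}
Let $d\le p$, $1\le m\le n^2$ and $B=m\log n$. There are $J\le CB^d$ units $\sigma_j(x)=\sigma(\theta_j^\top x+b_j)$ with $\|\theta_j\|+|b_j|\le CB$ that have the following property. For every real trigonometric polynomial $F$ of degree at most $m$ with $|F|\le F_0$ on $\R^d$, some $\alpha\in\R^J$ satisfies
\[
\|\alpha\|^2\le CB^{d+2}F_0^2,\qquad\sup_{[0,1]^d}\Big|F-\sum_j\alpha_j\sigma_j\Big|\le n^{-3}F_0.
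\]
\end{lemma}

\begin{proof}
Write $F$ as a combination of the monomials $\cos(\pi\nu^\top x+\vartheta)$, where $\nu\in\{-m,\ldots,m\}^d$ and $\vartheta\in\{0,\pi/2\}$. By Parseval's identity and the Cauchy--Schwarz inequality, the coefficients can be taken to have $\ell_1$ norm at most $C_1m^{d/2}F_0$. It therefore suffices to approximate each monomial within $\tau=n^{-3}/(C_1m^{d/2})$, with coefficients of Euclidean norm at most $CB$.

The function $\psi(t)=\sigma(t+1)-\sigma(t-1)$ is even and satisfies $0<\psi(t)\le Ce^{-|t|}$. It is the convolution of the logistic density with the indicator of $[-1,1]$. Hence $c_\psi=\int\psi(t)\cos t\,dt=2\pi\sin(1)/\sinh(\pi)$ is positive, and
\[
\cos(t+\vartheta)=c_\psi^{-1}\int\psi(t-b)\cos(b+\vartheta)\,db.
\]
Put $t=\pi\nu^\top x$, truncate the integral to $|b|\le CB$, and take a fine Riemann sum. This gives a finite set $\Theta$ of units with $\|\theta\|\le Cm$ and $|b|\le CB$. Each monomial is within $\tau/2$ of a combination of these units whose coefficients have $\ell_1$ norm at most $V=CB$.

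By Lemma \ref{lem:poly}, each unit in $\Theta$ is within $\tau'=Cm^2n^{-cC_2}$ of a polynomial of degree $\lceil C_2B\rceil$, where $C_2$ is chosen below. These polynomials span a space of dimension $J_0\le(C_2B+2)^d$, which we identify with $\R^{J_0}$. Choose $J=2J_0$ of them, $P_1,\ldots,P_J$, with repetition allowed, to maximize the determinant of $\Sigma=\sum_jP_jP_j^\top$. This determinant is positive.

Let $P$ be any of the polynomials, and put $\Sigma'=\Sigma+PP^\top$. As $P'$ ranges over $P_1,\ldots,P_J,P$, the numbers $P'^\top\Sigma'^{-1}P'$ sum to $J_0$, so one of them is below $1/2$. Deleting that vector leaves $J$ vectors with determinant at least $\det\Sigma'/2$. By maximality,
\[
1+P^\top\Sigma^{-1}P=\det\Sigma'/\det\Sigma\le2.
\]
Thus $P=\sum_j\mu_jP_j$, where $\mu_j=P_j^\top\Sigma^{-1}P$ and $\|\mu\|^2=P^\top\Sigma^{-1}P\le1$.

Let $\sigma_j$ be the unit that corresponds to $P_j$. Every unit in $\Theta$ is then within $(1+\sqrt J)\tau'$ of some $\sum_j\mu_j\sigma_j$ with $\|\mu\|\le1$. So every monomial is within $\tau/2+V(1+\sqrt J)\tau'$ of a combination with coefficient norm at most $V$. Since $m\le n^2$, this error is at most $\tau$ for a large enough constant $C_2$.
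\end{proof}

The \emph{core} of a box is the concentric box with sides half as long. The \emph{cost} of a set of units is the sum of the squares of their incoming weights and biases.

\begin{lemma}\label{lem:sign}
Fix $d\le p$ and $\eta,\eta_0\in(0,1)$. Let $M$ be an integer with $n^{\eta_0}\le M\le n$, and divide $[0,1]^d$ into $M^d$ equal cubes. For large $n$, there are at most $M^{d+\eta}$ logistic units, of cost at most $M^{d+2+\eta}$, with the following property. For every assignment of signs $\xi_l$ to the cubes, some linear combination $Y$ of these units satisfies $|Y|\le2$ on $[0,1]^d$ and $|Y-\xi_l|\le n^{-2}$ on the core of cube $l$. Its coefficients have squared norm at most $M^{d+2+\eta}$.
\end{lemma}

\begin{proof}
Take a $C^\infty$ function $0\le\chi_0\le1$ that is supported in $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$. Index the cubes by $l\in\{0,\ldots,M-1\}^d$. For each integer $\beta$, the periodic extension of $\sum_l\xi_l\chi_0(Mx-l)$ has $C^\beta$ norm at most $C_\beta M^\beta$. Let $m=\lceil M^{1+\eta/(2d+4)}\rceil$, and take $\beta$ so large that the error in \eqref{eq:jackson} is at most $n^{-3}$ for large $n$. Now apply Lemma \ref{lem:dict} with $F_0=2$.
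\end{proof}

\section{Propositions}

\begin{proposition}\label{prop:master}
Suppose that Assumption \ref{as:lip} holds. With probability at least $1-2e^{-t}$, the following two statements hold for all $L\ge1$. For every $w$,
\begin{equation}\label{eq:lowZ}
-Z_n(f_w)\le n\|f_w-f_0\|_\infty^2+\|w\|^2/L^2+C\Gamma(L)+t.
\end{equation}
For every $L$-Lipschitz $G$ and every $q$ with $\KL(q\|\pi_0)<\infty$,
\begin{equation}\label{eq:master}
2n\int h^2(f_{G(z)})\,dq(z)\le-\cL(q,G)+\frac{\|G\|_{\pi_0}^2}{4L^2}+C\Gamma(L)+2t.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:dev} to $\mathcal F_j=\{f_w:\|w\|\le2^j\}$. For a given $w$, the smallest admissible $j$ has $4^j\le1+4\|w\|^2$. By Lemma \ref{lem:ent}, $\Delta_j\le\|w\|^2/(16L^2)+C\Gamma(L)$ for every $L\ge1$. This gives \eqref{eq:lowZ}, and also
\begin{equation}\label{eq:upZ}
Z_n(f_w)+2nh^2(f_w)\le\|w\|^2/(8L^2)+C\Gamma(L)+2t.
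\end{equation}
By the transport inequality of \citet{Tal}, there is a coupling of $z\sim q$ and $z'\sim\pi_0$ with $E\|z-z'\|^2\le2\KL(q\|\pi_0)$. Since $\|G(z)\|\le\|G(z')\|+L\|z-z'\|$,
\begin{equation}\label{eq:transport}
\int\|G\|^2dq\le2\|G\|_{\pi_0}^2+4L^2\,\KL(q\|\pi_0).
\end{equation}
Set $w=G(z)$ in \eqref{eq:upZ} and integrate with respect to $q$. By \eqref{eq:transport}, the quadratic term contributes at most $\|G\|_{\pi_0}^2/(4L^2)+\KL(q\|\pi_0)/2$. This proves \eqref{eq:master}.
\end{proof}

It is known that deep networks can memorize $k$ labels with about $\sqrt k$ units per layer \citep{YSJ,Ver}. The next proposition does this with logistic units and total squared norm $o(k)$, which is what the lower bound needs.

\begin{proposition}\label{prop:shatter}
In the setting of part 2 of Theorem \ref{thm:exact}, suppose that $1-\delta<v$. For large $n$, there are an integer $k\le n$ with $k\asymp n^{1-\delta}$, a partition of $[0,1]^p$ into $k$ congruent boxes with cores $Q_1,\ldots,Q_k$, and a number $R_n$ with $R_n^2=o(kL_n^2)$, such that the following holds. For every $\xi\in\{-1,1\}^k$, there is a logistic network $g_\xi$ with $H$ hidden layers, width at most $N/2$ and weight norm at most $R_n$ that satisfies
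\[
\|g_\xi\|_\infty\le16,\qquad|g_\xi-\xi_l|\le1/n\ \text{ on }Q_l,\quad l=1,\ldots,k.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: one hidden layer.} Apply Lemma \ref{lem:sign} with $d=p$, $M=\lfloor n^{(1-\delta)/p}\rfloor$ and $k=M^p$. Here $1-\delta<\min(u,p\lambda)$. For small $\eta$, the width is therefore at most $kM^\eta=o(N)$, and the squared norm is at most $2kM^{2+\eta}=o(kL_n^2)$.

\smallskip
\textbf{Step 2: the last hidden layer of a deep network.} For $H\ge2$, we take $k=m^2$ with $m\asymp n^{(1-\delta)/2}$, and index the boxes by pairs $(j,l)$ with $j,l\le m$. Since $N\asymp n^{u/2}$ and $1-\delta<u$, a width of $O(m^{1+\eta})$ is available for small $\eta$.

In Steps 4 and 5 we build the first $H-1$ hidden layers with this width and with cost $o(m^2)$. We also build affine functions $E_j$ and $Y_j$ of the outputs of layer $H-1$ with three properties.
\begin{itemize}
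\item[(i)] At every $x$, we have $|Y_j|\le3$ for all $j$, and $E_j\le-1/2$ for all but at most four $j$.
\item[(ii)] On $Q_{jl}$, we have $|E_j|\le n^{-5}$, $|Y_j-\xi_{jl}|\le n^{-2}$, and $E_{j'}\le-1/2$ for $j'\ne j$.
\item[(iii)] The coefficients of $E_j$ have norm $O(1)$. Those of $Y_j$ have squared norm at most $W$, where $1\le W=o(m^2)$.
\end{itemize}
Given these, put $A=12\log n$ and $\tau=W^{-1/4}\in[1/n,1]$, and define
\[
g_\xi=\frac1{\sigma(\tau)-\sigma(-\tau)}\sum_{j=1}^m\{\sigma(AE_j+\tau Y_j)-\sigma(AE_j-\tau Y_j)\}.
\]
The denominator is at least $2\tau/5$. Each summand is at most $3\tau/2$ in absolute value, and at most $e^3n^{-6}$ if $E_j\le-1/2$. So (i) gives $|g_\xi|\le15+o(1)$. On $Q_{jl}$, (ii) gives
\[
|g_\xi-\xi_{jl}|\le C\tau^{-1}(An^{-5}+\tau n^{-2}+mn^{-6})\le1/n.
\]
The last hidden layer has $2m$ units. By (iii), its cost together with that of the output is
\[
O(mA^2+m\tau^2W+m/\tau^2)=O(m\log^2n+m\sqrt W)=o(m^2).
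\]
The total squared norm is thus $o(k)$, uniformly in $\xi$, and $L_n\ge1$.

\smallskip
\textbf{Step 3: windows.} Call functions $\phi_0,\ldots,\phi_I:[0,1]\to[0,1]$ \emph{steps of resolution $I$} if
\[
|\phi_j(t)-1\{t>j/I\}|\le n^{-6}\quad\text{whenever }|t-j/I|\ge1/(4I).
\]
Their \emph{windows} are $U_j=\phi_{j-1}-\phi_j$ for $1\le j\le I$, and they satisfy $|U_j|\le1$. Any $t$ is within $1/(4I)$ of at most one grid point, so at most two of the $|U_j(t)|$ exceed $2n^{-6}$. On the middle half of $[(j-1)/I,j/I]$, we have $|U_{j'}-1\{j'=j\}|\le2n^{-6}$ for all $j'$.

\smallskip
\textbf{Step 4: $H=2$ and $p\ge5$.} Let $M=\lfloor n^{(1-\delta)/12}\rfloor$ and $m=M^6$. Let $j=(j_1,j_2)$ index the $m$ squares of side $M^{-3}$ in the coordinates $(x_1,x_2)$. Let $l$ index the $m$ cubes of side $M^{-2}$ in $(x_3,x_4,x_5)$.

The units $\sigma\{24(M^3t-i)\log n\}$, $0\le i\le M^3$, are steps of resolution $M^3$. Include them in the first layer for $t=x_1$ and $t=x_2$, at cost $O(M^9\log^2n)$. Put $E_j=U_{j_1}(x_1)+U_{j_2}(x_2)-2$.

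Also include the units of Lemma \ref{lem:sign} for $d=3$, with $M^2$ in place of $M$. There are at most $M^{6+2\eta}$ of them, and their cost is at most $M^{10+2\eta}=o(m^2)$. Let $Y_j$ be the combination that realizes the signs $(\xi_{jl})_l$. Then (i)--(iii) hold with $W=M^{10+2\eta}$.

\smallskip
\textbf{Step 5: $H\ge3$ and $p\ge2$.} Let $m=\lfloor n^{(1-\delta)/2}\rfloor$, and let $j$ and $l$ index intervals of length $1/m$ in $x_1$ and $x_2$. Put $M=\lceil m^{0.65}\rceil$. We carry out the following construction for both $t=x_1$ and $t=x_2$.

The first layer contains the units $\sigma(Mt-i)$, $0\le i\le M$, at cost $O(M^3)=O(m^{1.95})$. With $i_j=\lfloor Mj/m\rfloor$, the second layer contains
\[
\phi_j(t)=\sigma\big(m^{0.45}\{\sigma(Mt-i_j)-\sigma(Mj/m-i_j)\}\big),\qquad0\le j\le m,
\]
at cost $O(m^{1.9})$. Suppose $|t-j/m|\ge1/(4m)$. Since $Mj/m-i_j\in[0,1)$, the expression in braces has the sign of $t-j/m$ and absolute value at least $cM/m$. The error of $\phi_j$ is then at most $\exp(-cm^{0.1})\le n^{-6}$. Hence the $\phi_j$ are steps of resolution $m$.

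Each of the layers $3,\ldots,H-1$, if there are any, replaces $\phi_j$ by $\sigma\{24(\phi_j-1/2)\log n\}$. This preserves the step property and costs $O(m\log^2n)$. Finally, put
\[
E_j=U_j(x_1)-1,\qquad Y_j=\sum_l\xi_{jl}U_l(x_2).
\]
By Step 3, properties (i)--(iii) hold with $W=4(m+1)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alquier and Ridgway(2020)]{AR} Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.} 48.

\bibitem[Attali(2026)]{Attali} Attali, J.-G. (2026). Analytic regularity and approximation limits of coefficient-constrained shallow networks. arXiv:2601.04914.

\bibitem[Audibert and Tsybakov(2007)]{AT} Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35.

\bibitem[Barron and Cover(1991)]{BC} Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37.

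\bibitem[Bhaskara et al.(2023)]{BMV} Bhaskara, A., Mahabadi, S. and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. arXiv:2310.00175.

\bibitem[Bhattacharya et al.(2020)]{BLM} Bhattacharya, S., Liu, Z. and Maiti, T. (2020). Variational Bayes neural network: posterior consistency, classification accuracy and computational challenges. arXiv:2011.09592.

\bibitem[Bhattacharya and Maiti(2021)]{BM} Bhattacharya, S. and Maiti, T. (2021). Statistical foundation of variational Bayes neural networks. \emph{Neural Networks} 137.

\bibitem[Castillo and Egels(2024)]{CE} Castillo, I. and Egels, P. (2024). Posterior and variational inference for deep neural networks with heavy-tailed weights. arXiv:2406.03369.

\bibitem[Donnet et al.(2018)]{Donnet} Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. \emph{Bernoulli} 24.

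\bibitem[Fu and Wang(2026)]{FW} Fu, Z. and Wang, Y. (2026). Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

\bibitem[Hazan et al.(2013)]{HKM} Hazan, E., Karnin, Z. and Meka, R. (2013). Volumetric spanners: an efficient exploration basis for learning. arXiv:1312.6214.

\bibitem[Liu and Wang(2024)]{LW} Liu, Y. and Wang, X. (2024). Implicit generative prior for Bayesian neural networks. arXiv:2404.18008.

\bibitem[Mhaskar and Micchelli(1995)]{MM} Mhaskar, H. N. and Micchelli, C. A. (1995). Degree of approximation by neural and translation networks with a single hidden layer. \emph{Adv. Appl. Math.} 16.

\bibitem[Ohn et al.(2026)]{Ohn} Ohn, I., Fan, S., Jun, J. and Lin, L. (2026). Early-stopped aggregation: adaptive inference with computational efficiency. arXiv:2604.14404.

\bibitem[Ohn and Lin(2024)]{OL} Ohn, I. and Lin, L. (2024). Adaptive variational Bayes: optimality, computation and applications. \emph{Ann. Statist.} 52.

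\bibitem[Pradier et al.(2018)]{Pradier} Pradier, M. F., Pan, W., Yao, J., Ghosh, S. and Doshi-Velez, F. (2018). Projected BNNs: avoiding weight-space pathologies by learning latent representations of neural network weights. arXiv:1811.07006.

\bibitem[Rousseau and Szab\'o(2017)]{RS} Rousseau, J. and Szab\'o, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \emph{Ann. Statist.} 45.

\bibitem[Stone(1982)]{Stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.

\bibitem[Talagrand(1996)]{Tal} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.

\bibitem[Trefethen(2013)]{Tref} Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.

\bibitem[Vershynin(2020)]{Ver} Vershynin, R. (2020). Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938.

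\bibitem[Wang et al.(2026)]{WWZ} Wang, H.-Y., Wang, M. and Ziyin, L. (2026). Width-independent compressibility of deep neural networks. arXiv:2608.21752.

\bibitem[Yang(1999)]{Yang} Yang, Y. (1999). Minimax nonparametric classification, Part I: rates of convergence. \emph{IEEE Trans. Inform. Theory} 45.

\bibitem[Yun et al.(2018)]{YSJ} Yun, C., Sra, S. and Jadbabaie, A. (2018). Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. arXiv:1810.07770.

\bibitem[Zhang and Gao(2020a)]{ZGa} Zhang, F. and Gao, C. (2020a). Convergence rates of variational posterior distributions. \emph{Ann. Statist.} 48.

\bibitem[Zhang and Gao(2020b)]{ZGb} Zhang, F. and Gao, C. (2020b). Convergence rates of empirical Bayes posterior distributions: a variational perspective. arXiv:2009.03969.

\end{thebibliography}
\end{document}
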